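# Computing Strict Local Minimizers of Randomly Perturbed Bilevel Optimization Problems with Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order sufficient conditions recognize a strict local minimizer of a bilevel problem once a candidate is given. This paper shows that, after a small random perturbation of the upper level, such a point can also be found with polynomially many evaluations. The lower-level problem is convex and satisfies the Mangasarian–Fromovitz, constant rank and strong second-order conditions over a compact set of upper-level decisions. Its multipliers may be non-unique, and strict complementarity may fail. Noise of size $\sigma$ enters the linear part of the upper-level objective and the right-hand sides of the coupling constraints, which need no constraint qualification.

From a fixed starting point that is feasible with high probability, a randomized method returns, with high probability, a point within distance $\varepsilon$ of a local minimizer with quadratic growth of the perturbed problem. The number of evaluations is $O(\log\log(1/\varepsilon))$ plus a polynomial in the dimensions, the problem constants, $1/\sigma$ and the inverse failure probability. Each evaluation is followed by the global solution of finitely many nonconvex quadratic subproblems. This work is polynomial when the number of constraints is fixed and the decision set is a ball. Without noise, exponentially many evaluations are necessary. With arbitrarily many constraints, polynomial time is impossible unless NP $\subseteq$ BPP.

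**Keywords:** Bilevel programming problems, Second-order sufficient conditions, Quadratic growth, Smoothed analysis, Evaluation complexity

**MSC Classification:** 90C26, 90C31, 90C33, 90C60

## 1 Introduction

In a bilevel programming problem, a leader selects a decision $y$ and a follower answers with a solution $x$ of a program that depends on $y$. We consider the problem

$$(BOP_\omega):\quad \begin{aligned}&\min_{x,y}\ F(x,y)-u^Ty\\ &\text{s.t. } G(x,y)\le c,\quad y\in Y,\quad x\in\Psi(y),\end{aligned}$$

where $x\in\mathbb R^n$, the set $Y\subseteq\mathbb R^m$ is compact and explicitly known, and $G$ has $p$ components. The vector $\omega=(u,c)\in\mathbb R^{m+p}$ perturbs the upper level. The set $\Psi(y)$ consists of the solutions of the lower-level problem

$$(LP_y):\quad \min_x f(x,y)\ \text{ s.t. } g(x,y)\le 0,$$

which has $q$ constraints. A feasible point $(x^*,y^*)$ has *quadratic growth* with modulus $\gamma>0$ if the objective exceeds its value at $(x^*,y^*)$ by at least $\frac\gamma2\|y-y^*\|^2$ at all nearby feasible points. When $\Psi$ is single-valued, such a point is a strict local minimizer.

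Tests for local optimality are well developed when the lower-level solution is strongly stable in the sense of Kojima [1]. Dempe [2] gave first-order conditions, and Ralph and Dempe [3] proved that the solution function is piecewise smooth under a constant rank condition. Liu et al. [4] and Khatana and Panda [5] obtained second-order conditions from parabolic derivatives of this function, while Mehlitz and Zemkoho [6] used the value function. The conditions in [5] allow non-unique multipliers and are expressed by quadratic subproblems indexed by active sets. The design of numerical methods from these conditions is proposed there as a further problem.

Existing complexity bounds concern weaker goals than local optimality. Kornowski et al. [7] compute Goldstein stationary points of linearly constrained bilevel problems under linear independence. Guan and So [8] compute Goldstein second-order stationary points. For smooth functions, the method of Nesterov and Polyak [9] reaches approximate second-order stationarity in $O(\varepsilon^{-3/2})$ evaluations, a rate that Carmon et al. [10] showed to be optimal. None of these points need be close to a local minimizer. Closeness is usually obtained by assuming a quantitative strict saddle property, as in Ge et al. [11]. In the worst case, checking local optimality in a bilevel problem is NP-hard (Vicente et al. [12]). So is finding a point near a local minimizer of a quadratic program (Ahmadi and Zhang [13]).

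On the other hand, degenerate minimizers are exceptional. Spingarn and Rockafellar [14] and Drusvyatskiy et al. [15] proved second-order sufficiency for almost all perturbations of smooth and semialgebraic problems. Davis and Drusvyatskiy [16] used generic properties of this kind to study the avoidance of saddle points. These results give no bound on the work needed to reach a minimizer, and the constants in quantitative Sard theorems [17] are exponential in the dimension. The obstacle is that the point selected by a descent method depends on the perturbation. The perturbation is therefore no longer random when viewed from that point.

The main contribution of this paper is a polynomial bound in the smoothed model of Spielman and Teng [18]. The data are arbitrary subject to the lower-level assumptions of [5], imposed throughout $Y$ and with Lipschitz highest derivatives. The vector $\omega$ is random and is not chosen by the method. Theorem 5.1 shows that, from a starting point that is feasible with high probability, polynomially many evaluations suffice to locate a point of quadratic growth of $BOP_\omega$ with high probability. The modulus and the radius of growth are inverse polynomial, and the method then converges superlinearly to that point. To the best of our knowledge, this is new even for minimizing one smooth nonconvex function over a ball.

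The theorem counts evaluations and treats the global solution of the quadratic subproblems as available. Corollary 5.1 bounds this work when $p+q$ is fixed and $Y$ is a ball. Corollary 5.2 removes the constant rank condition for strongly convex followers, at the price of higher derivatives. Two examples show that the noise is needed and that the work cannot be polynomial in general unless NP $\subseteq$ BPP.

The method adds a linear term of its own, which follows a random path and vanishes at a random time. Each increment of the path is independent of the current iterate. Hence it is likely to create quadratic growth on the current trust region, and the minimizer over that region is either interior or yields a definite decrease. A martingale argument shows that such decreases are rare.

Several ingredients have precedents. Lemma 4.1 is a Gaussian form of the argument behind Jensen's lemma [19, Lemma A.3]. It plays the role of the isolation estimates of Beier and Vöcking [20]. Random paths of linear perturbations appear in online prediction (Devroye et al. [21]) and in stochastic localization (Eldan [22]). Our treatment of the coupling constraints quantifies the observation of Clarke [23] that calmness holds for almost every right-hand side.

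The paper is organized as follows. Section 2 fixes the assumptions and collects known results. Section 3 adapts the subproblems of [5] so that they approximate $BOP_\omega$ uniformly on a ball. Section 4 studies a moving perturbation. Section 5 contains the method, the main theorem and the examples.

## 2 Preliminaries

### 2.1 Basic notations and assumptions

We use the following notation.

- Norms are Euclidean or the induced operator norms, gradients are rows, and $t^+:=\max\{t,0\}$ componentwise.
- $e:=(1,\dots,1)^T\in\mathbb R^p$.
- $D>0$ bounds the diameter of $Y$, and $B(y,\rho):=\{y'\in Y:\|y'-y\|\le\rho\}$.
- $L(x,y,\mu):=f(x,y)+\mu^Tg(x,y)$.
- $x(y)$ is a solution of $LP_y$, and $I_g(y)$ is its active index set.
- $M(y)$ is the set of Karush–Kuhn–Tucker (KKT) multipliers at $x(y)$, $EM(y)$ is its vertex set, and $J(\mu):=\{i:\mu_i>0\}$.
- $\tilde F(y):=F(x(y),y)$ and $\tilde G(y):=G(x(y),y)$.
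- For $I\subseteq\{1,\dots,q\}$ and $w=(x,\nu)\in\mathbb R^n\times\mathbb R^I$,
$$H_I(w,y):=\begin{pmatrix}\nabla_xf(x,y)^T+\nabla_xg_I(x,y)^T\nu\\ g_I(x,y)\end{pmatrix}.$$

We assume that $LP_y$ is solvable for every $y\in Y$ and impose the following conditions for every such $y$.

**($\mathcal H$1)** $F,G\in C^2$ and $f,g\in C^3$, with locally Lipschitz derivatives of the highest order.

**($\mathcal H$2)** (MFCQ) Some $d_x$ satisfies $\nabla_xg_i(x(y),y)d_x<0$ for all $i\in I_g(y)$.

**($\mathcal H$3)** For every $\mu\in M(y)$, the matrix $\nabla^2_{xx}L(x(y),y,\mu)$ is positive definite on the kernel of $\nabla_xg_{J(\mu)}(x(y),y)$.

**($\mathcal H$4)** (CRCQ) For every $I\subseteq I_g(y)$, the rank of $\nabla_xg_I$ is constant near $(x(y),y)$.

**($\mathcal H$5)** The functions $f$ and $g_i$ are convex in $x$.

An *evaluation* at $\bar y\in Y$ with accuracy $\rho$ returns a point $\bar x$ with $\|\bar x-x(\bar y)\|\le\rho$. It also returns the Taylor polynomials of degree two of $F,G,g,\nabla_xf,\nabla_xg$ at $(\bar x,\bar y)$. Thus it costs one approximate solution of a convex program and one computation of derivatives.

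**Definition 2.1** A random vector $\omega$ is *$\sigma$-diffuse* if
$$|\mathbb P(\omega+h\in A)-\mathbb P(\omega\in A)|\le\|h\|/\sigma$$
for every vector $h$ and every Borel set $A$.

A Gaussian vector with covariance $\sigma^2\mathrm{Id}$ is $\sigma$-diffuse. So is a uniform vector on a cube of side $\sigma\sqrt{m+p}$ in $\mathbb R^{m+p}$.

### 2.2 Prerequisites

**Theorem 2.1** (Kojima [1, Theorem 7.2]; Ralph and Dempe [3, Theorem 2]) *Let a local solution of a parametric program with $C^2$ data satisfy $\mathcal H2$ and $\mathcal H3$. For all nearby parameters, the program has exactly one local solution in a fixed neighborhood of the given one, and this solution is continuous in the parameter. If $\mathcal H4$ also holds, it is locally Lipschitz.*

**Theorem 2.2** (Bienstock [24]) *Consider minimizing a quadratic function subject to a fixed number of quadratic inequalities, one of which is strictly convex. There is an algorithm that either proves infeasibility or returns a point that violates no constraint by more than $\varepsilon'$ and whose value exceeds the optimal value by at most $\varepsilon'$. Its running time is polynomial in the bit size of the data and in $\log(1/\varepsilon')$.*

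The next lemma defines the condition constant used in our bounds.

**Lemma 2.1** *Under $\mathcal H1$–$\mathcal H5$, the solution $x(y)$ is unique, and there is $\kappa\ge1$ such that the following hold for all $y\in Y$.*

*(i) Let $y'\in Y$ and $\chi:=\|y'-y\|+\|a\|+\|b\|\le1/\kappa$. Every KKT point $x'$ of $\min_x\{f(x,y')-a^Tx:g(x,y')\le b\}$ satisfies $\|x'-x(y)\|\le\kappa\chi$.*

*(ii) If $\mu\in EM(y)$ and $I=J(\mu)$, then $\|\mu\|\le\kappa$ and $\|\nabla_wH_I(x(y),\mu_I,y)^{-1}\|\le\kappa$.*

*(iii) On the unit ball around $(x(y),y)$, the first and second derivatives of $F,G,g,\nabla_xf,\nabla_xg$ are bounded by $\kappa$, and the second derivatives are $\kappa$-Lipschitz.*

*Proof* Apply Theorem 2.1 with parameter $(y',a,b)$ at each point $(y,0,0)$. By convexity, the isolated local solution is the only global solution, and every KKT point equals it. A finite cover of $Y$ gives (i). In particular, the graph of $x(\cdot)$ is compact, which gives (iii). Together with $\mathcal H2$, compactness also bounds the multipliers uniformly.

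Suppose that the inverses in (ii) are not uniformly bounded. Choose a violating sequence $(y^k,\mu^k)\to(\bar y,\bar\mu)$ with $J(\mu^k)=I$ fixed. Then $\bar\mu\in M(\bar y)$ and $J(\bar\mu)\subseteq I\subseteq I_g(\bar y)$. The rows of $\nabla_xg_I$ are independent at $(x(y^k),y^k)$ because $\mu^k$ is a vertex. By $\mathcal H4$, they are independent at the limit. By $\mathcal H3$, the limiting matrix $\nabla_wH_I$ is then nonsingular, a contradiction. □

## 3 Uniform approximation of BOP by quadratic subproblems

For a penalty parameter $\beta\ge1$, define the continuous merit function

$$\Phi_\omega(y):=\tilde F(y)-u^Ty+\beta\max\{0,\tilde G_1(y)-c_1,\dots,\tilde G_p(y)-c_p\}.$$

**Definition 3.1** A *local solver with constant $K\ge1$* is a Borel map $\mathcal S$ that assigns to $\bar y\in Y$, $0<\rho\le1/K$ and $\omega$ a point $y^+=\mathcal S(\bar y,\rho,\omega)\in B(\bar y,\rho)$ such that

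$$\Phi_\omega(y^+)\le\min_{B(\bar y,\rho)}\Phi_\omega+\beta K\rho^3.\tag{1}$$

Directional derivatives at $\bar y$ do not suffice for (1), since a constraint that is inactive at $\bar y$ may become active inside the ball. We therefore add residual terms to the first- and second-order systems of [5, Section 4].

In this section, $C,C_1,C_2$ denote quantities bounded by fixed polynomials in $\kappa,n,p,q$, and $C$ may change from line to line. The phrase "$\rho$ is small" means $\rho\le1/C$. The constants $C_1$ and $C_2$ are chosen in the proof of Lemma 3.1.

Make one evaluation at $\bar y$ with accuracy $\rho$. If $\nabla_xg_I(\bar x,\bar y)$ has full row rank, let $\bar\nu$ minimize $\|H_I(\bar x,\nu,\bar y)\|$ over $\nu$, and put $\bar w=(\bar x,\bar\nu)$. The empty set $I$ is allowed. Call $I$ *admissible* if

$$\|\bar\nu\|\le2\kappa,\qquad\|\nabla_wH_I(\bar w,\bar y)^{-1}\|\le2\kappa,\qquad\|H_I(\bar w,\bar y)\|\le C_1\rho.\tag{2}$$

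For admissible $I$ and $d\in\mathbb R^m$, define $d_w$ and $d_w^1$ by

$$H_I+\nabla_wH_I\,d_w+\nabla_yH_I\,d=0,\tag{3a}$$
$$\nabla_wH_I\,d_w^1+\tfrac12\nabla^2H_I[(d_w,d),(d_w,d)]=0,\tag{3b}$$

where all functions are evaluated at $(\bar w,\bar y)$. Put $\hat w(d)=(\hat x(d),\hat\nu(d)):=\bar w+d_w+d_w^1$. For $\phi\in\{F,G,g,H_I\}$, put

$$\hat\phi(d):=\phi+\nabla_w\phi\,(d_w+d_w^1)+\nabla_y\phi\,d+\tfrac12\nabla^2\phi[(d_w,d),(d_w,d)].$$

The vector $d_w$ is affine in $d$, so $\hat w$ and $\hat\phi$ have degree at most two. Moreover, $\hat H_I\equiv0$ by (3a)–(3b).

If $\|d\|\le\rho$, then (2) gives $\|d_w\|\le C\rho$ and $\|d^1_w\|\le C\rho^2$. For small $\rho$, Taylor's formula yields

$$\|\phi(\hat w(d),\bar y+d)-\hat\phi(d)\|\le C\rho^3.\tag{4}$$

The subproblem associated with $I$ is

$$(Q_I):\quad\begin{aligned}\min_d\ \ &\hat F(d)-u^T(\bar y+d)+\beta\max\{0,\hat G_1(d)-c_1,\dots,\hat G_p(d)-c_p\}\\ \text{s.t. }\ &\hat\nu_i(d)\ge-C_2\rho^3,\ i\in I,\qquad \hat g_i(d)\le C_2\rho^3,\ i\notin I,\\ &\bar y+d\in B(\bar y,\rho).\end{aligned}$$

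We call the constraints on $\hat\nu$ and $\hat g$ the *sign constraints*.

**Lemma 3.1** *Under $\mathcal H1$–$\mathcal H5$, the constants $C_1,C_2$ can be chosen so that the following hold for small $\rho$.*

1. *For every $y'\in B(\bar y,\rho)$, the vector $y'-\bar y$ is feasible for $Q_I$ for some admissible $I$.*
2. *Let $I$ be admissible and $\bar y+d\in B(\bar y,\rho)$. If $d$ violates the sign constraints by at most $\rho^3$, then $\|\hat x(d)-x(\bar y+d)\|\le C\rho^3$.*

*Proof* **(1).** Choose $\mu'\in EM(y')$, and put $I=J(\mu')$ and $w'=(x(y'),\mu'_I)$. Then $H_I(w',y')=0$, and $\|x(y')-\bar x\|\le(\kappa+1)\rho$ by Lemma 2.1(i). Hence $\|H_I(\bar x,\mu_I',\bar y)\|\le C_1\rho$, which fixes $C_1$.

By Lemma 2.1(ii), the inverse of $\nabla_wH_I(\bar x,\mu'_I,\bar y)$ has norm at most $2\kappa$ for small $\rho$. Applying this Jacobian to vectors $(0,\nu)$ gives
$$\|\nabla_xg_I(\bar x,\bar y)^T\nu\|\ge\|\nu\|/(2\kappa).$$
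Thus $\bar\nu$ is defined. Its minimality gives $\|H_I(\bar w,\bar y)\|\le C_1\rho$, and therefore $\|\bar\nu-\mu'_I\|\le4\kappa C_1\rho$. It follows that $\|\bar w-w'\|\le C\rho$, so Lemma 2.1(ii) implies (2).

Put $d=y'-\bar y$. By (4), $\|H_I(\hat w(d),y')\|\le C\rho^3$. On the segment from $w'$ to $\hat w(d)$, the Jacobian $\nabla_wH_I(\cdot,y')$ differs from $\nabla_wH_I(\bar w,\bar y)$ by at most $C\rho\le1/(4\kappa)$. Integrating along the segment gives $\|\hat w(d)-w'\|\le C\rho^3$.

Since $\mu'\ge0$ and $g(x(y'),y')\le0$, estimate (4) yields $\hat\nu_i(d)\ge-C\rho^3$ and $\hat g_i(d)\le C\rho^3$. We take this last constant as $C_2$.

**(2).** Put $y'=\bar y+d$, and let $\mu$ equal $\hat\nu(d)^+$ on $I$ and zero elsewhere. Define
$$a:=\nabla_xL(\hat x(d),y',\mu)^T,\qquad b_i:=\begin{cases}g_i(\hat x(d),y'),&i\in I,\\ g_i(\hat x(d),y')^+,&i\notin I.\end{cases}$$
Then $\hat x(d)$ is a KKT point of the problem in Lemma 2.1(i). Estimate (4), the identity $\hat H_I\equiv0$ and the relaxed sign constraints give $\|a\|+\|b\|\le C\rho^3$. Lemma 2.1(i) with $y=y'$ completes the proof. □

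**Theorem 3.1** *Under $\mathcal H1$–$\mathcal H5$, there is a local solver that uses one evaluation per call and whose constant $K$ is polynomial in $\kappa,n,p,q$. It solves $Q_I$ for all admissible $I$ and returns $\bar y+d$ for a solution $d$ of least value. Errors of $\rho^3$ in that value and in the sign constraints are allowed.*

*Proof* By Lemma 3.1(2) and (4), the objective of $Q_I$ differs from $\Phi_\omega(\bar y+d)$ by at most $C\beta\rho^3$ at every allowed $d$. By Lemma 3.1(1), a minimizer of $\Phi_\omega$ on $B(\bar y,\rho)$ is represented in one of the subproblems. These two facts give (1). Ties are broken by a fixed measurable rule. □

Higher derivatives can replace the constant rank condition.

**Proposition 3.1** *Let $F,G,f,g\in C^{13}$, let $\nabla^2_{xx}f$ be positive definite everywhere, and assume $\mathcal H2$ and $\mathcal H5$. There is a local solver that uses one evaluation per call, with Taylor polynomials of degree $11$. Its constant is polynomial in $n,p,q$ and the number $\kappa'$ defined in the proof.*

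*Proof* Assumption $\mathcal H3$ holds, so $x(\cdot)$ is continuous by Theorem 2.1. Let $X$ be a compact convex set containing the unit neighborhood of $x(Y)$. Let $\kappa'\ge1$ bound:

- the diameter of $X$ and the norms of all multipliers;
- the norm of $(\nabla^2_{xx}f)^{-1}$ on $X\times Y$;
- the derivatives of the data of orders $1$ to $13$ on the unit neighborhood of $X\times Y$.

In this proof, the constants depend on $\kappa'$ in place of $\kappa$. Put
$$R(x,\mu,y):=\|\nabla_xL(x,y,\mu)\|+\|g(x,y)^+\|+|\mu^Tg(x,y)|.$$
For $x\in X$, $\mu\ge0$, $y\in Y$ and $\mu^0\in M(y)$, convexity gives
$$\begin{aligned}\|x-x(y)\|^2/\kappa'&\le\big(\nabla_xf(x,y)-\nabla_xf(x(y),y)\big)(x-x(y))\\&\le\nabla_xL(x,y,\mu)(x-x(y))+(\mu^0-\mu)^Tg(x,y)\le\kappa'R(x,\mu,y).\end{aligned}\tag{5}$$

A KKT pair of $LP_{y'}$ with $y'\in B(\bar y,\rho)$ has residual at most $C\rho$ at $\bar y$. Hence $\|x(y')-\bar x\|\le C_1\rho^{1/2}$. Consider the triples satisfying
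$$\|x-\bar x\|\le C_1\rho^{1/2},\qquad\mu\ge0,\qquad\|\mu\|\le\kappa',\qquad y\in B(\bar y,\rho).$$
On this set, substituting the Taylor polynomials changes $R$, $F$ and $G$ by at most $C_2\rho^6$.

Minimize the Taylor version of the merit function over the triples whose Taylor residual is at most $C_2\rho^6$. These include all exact KKT triples over $B(\bar y,\rho)$. By (5), each of them satisfies $\|x-x(y)\|\le C\rho^3$. Inequality (1) follows as in Theorem 3.1. □

## 4 Quadratic growth under a moving perturbation

This section uses only the continuity of $\tilde F,\tilde G$ and a local solver with constant $K$. We first estimate the effect of a single Gaussian increment.

**Lemma 4.1** *Let $\phi$ be continuous on a nonempty compact set $B\subseteq\mathbb R^m$ contained in a ball of radius $r$. Let $\gamma,\tau>0$, and let $\xi$ be standard Gaussian. With probability at least $1-\sqrt m\,\gamma r/\tau$, some $y^*\in B$ satisfies*

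$$\phi(y)-\tau\xi^Ty\ge\phi(y^*)-\tau\xi^Ty^*+\tfrac\gamma2\|y-y^*\|^2\quad\text{for all }y\in B.\tag{6}$$

*Proof* Center the ball at the origin. For $z\in\mathbb R^m$, let $S(z)$ be the nonempty set of minimizers over $B$ of
$$\phi(y)-\tfrac\gamma2\|y\|^2-z^Ty.$$
The set $\mathcal G:=\{z+\gamma y:z\in\mathbb R^m,\ y\in S(z)\}$ is closed. If $\tau\xi=z+\gamma y^*$ with $y^*\in S(z)$, then the minimality of $y^*$ rearranges to (6). It suffices to bound $\mathbb P(\tau\xi\notin\mathcal G)$.

For $y\in S(z)$ and $y'\in S(z')$, adding the two minimality inequalities gives $(z-z')^T(y-y')\ge0$. Therefore
$$\|(z+\gamma y)-(z'+\gamma y')\|\ge\|z-z'\|.$$
Thus $\pi(z+\gamma y):=z$ is a well-defined $1$-Lipschitz map from $\mathcal G$ onto $\mathbb R^m$, and it moves points by at most $\gamma r$.

Let $U_t$ be the centered ball of radius $t$. For $t\ge\gamma r$, we have $U_{t-\gamma r}\subseteq\pi(\mathcal G\cap U_t)$. Since $\pi$ does not increase volume, every $t>0$ satisfies
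$$\operatorname{vol}(U_t\setminus\mathcal G)\le\operatorname{vol}U_t-\operatorname{vol}U_{(t-\gamma r)^+}\le\gamma r\operatorname{area}(\partial U_t).$$

Write the density of $\tau\xi$ as $\lambda(\|\cdot\|)$, so that $-\lambda'(t)=t\lambda(t)/\tau^2$. By Fubini's theorem,
$$\mathbb P(\tau\xi\notin\mathcal G)=\int_0^\infty-\lambda'(t)\operatorname{vol}(U_t\setminus\mathcal G)\,dt\le\frac{\gamma r}{\tau^2}\,\mathbb E\|\tau\xi\|\le\frac{\sqrt m\,\gamma r}{\tau}.$$
□

On a trust region, the point $y^*$ may lie on the artificial boundary, and then it need not be a local minimizer. We now show that this is rare along a suitable random path.

Fix $y_0\in Y$, $\Delta\ge0$, $\sigma>0$ and $\delta\in(0,1)$. Let

$$\mathcal E:=\Big\{(u,c):\ \tilde G(y_0)\le c,\ \ \tilde F(y_0)-u^Ty_0-\min_{y\in Y}\big(\tilde F(y)-u^Ty\big)\le\Delta\Big\}.$$

These are the perturbations for which $y_0$ is feasible and its gap over $Y$ is at most $\Delta$. Define, in this order,

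$$s:=\frac{\delta\sigma}{4(\sqrt m+\sqrt p)},\qquad\Delta_0:=s\sqrt m\,D,\qquad\gamma:=\frac{\delta^3s}{6144\,m^{3/2}D},\tag{7a}$$
$$\beta:=1+\frac{24(\Delta+\Delta_0)}{\delta s},\qquad r:=\min\Big\{D,\frac1K,\frac{\delta\gamma}{384\,\beta K}\Big\},\qquad\eta:=\frac{\delta\gamma r^2}{384},\tag{7b}$$
$$T:=\Big\lceil\frac{\Delta+\Delta_0}{\eta}\Big\rceil,\qquad\theta:=\frac{\eta}{\Delta_0},\qquad\tau:=s\sqrt\theta.\tag{7c}$$

When $p=0$, use $\beta=1$ instead. Since $\eta\le\gamma D^2\le\Delta_0$, direct substitution gives

$$0<\theta\le1,\qquad T\eta\le2(\Delta+\Delta_0),\qquad\beta Kr^3\le\eta,\qquad\sqrt m\,\gamma r/\tau=\delta/4.\tag{8}$$

Let $\xi_1,\dots,\xi_T$ be independent standard Gaussian vectors in $\mathbb R^m$. Put

$$v_0:=0,\qquad v_j:=(1-\theta)v_{j-1}+\tau\xi_j,\qquad t_j:=js/T.\tag{9}$$

Each coordinate of $v_j$ has mean zero and variance at most $\tau^2/\theta=s^2$. Hence $\mathbb E\|v_j\|\le s\sqrt m$.

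For the rest of this section, fix a deterministic $\omega'=(u',c')\in\mathcal E$ and write $\Phi^{v,t}:=\Phi_{\omega'+(v,te)}$. For $j=1,\dots,T$, define

$$y_j:=\mathcal S\big(y_{j-1},r,\omega'+(v_j,t_je)\big),\qquad B_j:=B(y_{j-1},r),\tag{10}$$
$$W_j(t):=\min_{B_j}\Phi^{v_j,t},\qquad\Gamma_j:=\Phi^{v_j,t_{j-1}}(y_{j-1})-W_j(t_j).$$

The number $\Gamma_j$ is the decrease available at step $j$. It is nonnegative because $\Phi^{v,t}$ is nonincreasing in $t$.

**Lemma 4.2** *The available decreases satisfy $\sum_{j=1}^T\mathbb E\,\Gamma_j\le3T\eta$.*

*Proof* Translate coordinates so that $y_0=0$. This does not change $\Gamma_j$, and now $\|y\|\le D$ on $Y$. Put $E_j:=\Phi^{v_j,t_j}(y_j)$. By (1) and (8), $E_j\le W_j(t_j)+\eta$. Consequently,

$$\Gamma_j\le E_{j-1}-E_j-(v_j-v_{j-1})^Ty_{j-1}+\eta.\tag{11}$$

The vector $\xi_j$ is independent of $y_{j-1}$. Therefore
$$-\mathbb E\big[(v_j-v_{j-1})^Ty_{j-1}\big]=\theta\,\mathbb E\big[v_{j-1}^Ty_{j-1}\big]\le\theta\Delta_0=\eta.$$
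Since $\omega'\in\mathcal E$ and the penalty is nonnegative,
$$E_0-\mathbb E\,E_T\le\Delta+D\,\mathbb E\|v_T\|\le\Delta+\Delta_0\le T\eta.$$
Taking expectations in (11) and summing over $j$ proves the lemma. □

Finally, let $t_*$ be uniform on $(0,s]$ and independent of the $\xi_j$. Put

$$k:=\lceil Tt_*/s\rceil,\qquad h:=(v_k,t_*e).\tag{12}$$

Then $k$ is uniform on $\{1,\dots,T\}$, $t_{k-1}<t_*\le t_k$, and $\mathbb E\|h\|\le\delta\sigma/4$.

**Theorem 4.1** *For every fixed $\omega'\in\mathcal E$, with probability at least $1-3\delta/4$ there is $y^*\in B(y_{k-1},r/4)$ such that $(x(y^*),y^*)$ is feasible for $BOP_{\omega'+h}$ and*

$$\Phi_{\omega'+h}(y)\ge\Phi_{\omega'+h}(y^*)+\tfrac\gamma2\|y-y^*\|^2\quad\text{for all }y\in B(y_{k-1},r).\tag{13}$$

*Proof* We exclude three events, each of probability at most $\delta/4$.

*Growth.* Condition on $t_*$ and $\xi_1,\dots,\xi_{k-1}$. The set $B_k$ is then fixed, and $\Phi^{v_k,t_*}(y)$ is a fixed function minus $\tau\xi_k^Ty$. By Lemma 4.1 and (8), some $y^*\in B_k$ satisfies (13), except with probability at most $\delta/4$.

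*Location.* The index $k$ is uniform and independent of $\Gamma_1,\dots,\Gamma_T$, so $\mathbb E\,\Gamma_k\le3\eta$ by Lemma 4.2. Markov's inequality gives
$$\mathbb P(\Gamma_k>\gamma r^2/32)\le\frac{96\eta}{\gamma r^2}=\frac\delta4.$$
Outside this event, (13) at $y=y_{k-1}$ and monotonicity in $t$ give
$$\tfrac\gamma2\|y_{k-1}-y^*\|^2\le\Phi^{v_k,t_*}(y_{k-1})-W_k(t_*)\le\Gamma_k\le\gamma r^2/32.$$
Thus $\|y^*-y_{k-1}\|\le r/4$.

*Feasibility.* There is nothing to prove if $p=0$. Otherwise, let $A_j$ be the set of $t\in(t_{j-1},t_j]$ for which some minimizer of $\Phi^{v_j,t}$ on $B_j$ violates $\tilde G\le c'+te$.

If $t\in A_j$, testing with that minimizer gives $W_j(t+\alpha)\le W_j(t)-\beta\alpha$ for all small $\alpha>0$. The function $W_j$ is Lipschitz and nonincreasing. Hence the Lebesgue measure of $A_j$ satisfies
$$\beta|A_j|\le W_j(t_{j-1})-W_j(t_j)\le\Gamma_j.$$
Using Lemma 4.2, (7b) and (8), we obtain
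$$\mathbb P(t_*\in A_k)=\frac1s\sum_{j=1}^T\mathbb E|A_j|\le\frac{3T\eta}{\beta s}\le\frac{6(\Delta+\Delta_0)}{\beta s}\le\frac\delta4.$$
Outside this event, $y^*$ is feasible. □

## 5 Computing strict local minimizers of BOP

Theorem 4.1 concerns the problem at the end of the random path. To solve a given problem $BOP_\omega$, we draw the path in advance and translate it so that it ends at $\omega$.

**Algorithm 1** The inputs are $BOP_\omega$, a point $y_0$, a tolerance $\varepsilon\in(0,1/4)$, and the parameters (7a)–(7c).

1. Draw $\xi_1,\dots,\xi_T$ and $t_*$ independently of $\omega$. Compute $v_j,t_j,k,h$ from (9) and (12).
2. For $j=1,\dots,k-1$, set $y_j:=\mathcal S\big(y_{j-1},r,\omega-h+(v_j,t_je)\big)$.
3. Set $\hat y_0:=y_{k-1}$ and $\rho_0:=r/4$. While $\rho_i>\varepsilon$, set
$$\hat y_{i+1}:=\mathcal S(\hat y_i,\rho_i,\omega),\qquad\rho_{i+1}:=\rho_i^{3/2}r^{-1/2}.$$
Return the last iterate $\hat y$.

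The algorithm need not know $\omega$ or its distribution, apart from the bounds $\sigma$ and $\Delta$. Its subproblems use the given functions $F-u^Ty$ and $G-c$, modified by terms that it generates itself.

**Theorem 5.1** *Suppose that $\mathcal H1$–$\mathcal H5$ hold on $Y$. Let $y_0$ and $\Delta$ be fixed, and let $\omega$ be $\sigma$-diffuse with $\mathbb P(\omega\in\mathcal E)\ge1-\delta$. Run Algorithm 1 with the solver of Theorem 3.1.*

1. *The algorithm uses at most $T+O(\log\log(1/\varepsilon))$ evaluations. The numbers $T$, $1/\gamma$ and $1/r$ do not depend on $\varepsilon$. They are bounded by a polynomial in $m,n,p,q,\kappa,\Delta,D^{\pm1},\sigma^{\pm1}$ and $1/\delta$.*
2. *With probability at least $1-2\delta$ over $\omega$ and the draws in Step 1, the problem $BOP_\omega$ has a strict local minimizer $(x^*,y^*)$ such that $\|\hat y-y^*\|\le\varepsilon$ and*
$$F(x,y)-u^Ty\ge F(x^*,y^*)-u^Ty^*+\tfrac\gamma2\|y-y^*\|^2\tag{14}$$
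*for all feasible $(x,y)$ with $\|y-y^*\|\le r/2$.*

*Proof* **(1).** Step 2 uses fewer than $T$ evaluations. In Step 3, $\rho_i=r\,4^{-(3/2)^i}$ and $r\le1$. The polynomial bounds follow from (7a)–(7c) and Theorem 3.1.

**(2).** Let $\zeta=(t_*,\xi_1,\dots,\xi_T)$, so that $h$ is a function of $\zeta$ alone. Let $\mathcal A$ be the set of pairs $(\omega',\zeta)$ for which the sequence (10) satisfies the conclusion of Theorem 4.1. Since $\omega$ and $\zeta$ are independent, that theorem gives
$$\mathbb P\big((\omega,\zeta)\in\mathcal A\big)\ge\mathbb P(\omega\in\mathcal E)-3\delta/4\ge1-7\delta/4.$$
Conditioning on $\zeta$ and applying Definition 2.1, we get
$$\mathbb P\big((\omega-h,\zeta)\in\mathcal A\big)\ge\mathbb P\big((\omega,\zeta)\in\mathcal A\big)-\frac{\mathbb E\|h\|}{\sigma}\ge1-2\delta.$$

Assume that $(\omega-h,\zeta)\in\mathcal A$. Step 2 generates exactly the iterates (10) with $\omega'=\omega-h$. Hence there is $y^*\in B(y_{k-1},r/4)$ such that $(x(y^*),y^*)$ is feasible for $BOP_\omega$ and (13) holds for $\Phi_\omega$. The penalty vanishes at feasible points, and $B(y^*,r/2)\subseteq B(y_{k-1},r)$. This proves (14) with $x^*=x(y^*)$.

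It remains to show that $\|\hat y_i-y^*\|\le\rho_i$ for all $i$. This holds for $i=0$. If it holds for $i$, then $\rho_i\le r/4$ gives
$$y^*\in B(\hat y_i,\rho_i)\subseteq B(y_{k-1},r).$$
By (13) and (1),
$$\tfrac\gamma2\|\hat y_{i+1}-y^*\|^2\le\Phi_\omega(\hat y_{i+1})-\Phi_\omega(y^*)\le\beta K\rho_i^3.$$
Since $2\beta Kr\le\gamma$, we obtain $\|\hat y_{i+1}-y^*\|^2\le\rho_i^3/r=\rho_{i+1}^2$. □

**Remark 5.1** Suppose that $p=0$ and that $y^*$ is interior to $Y$, and put $\varphi(y)=\tilde F(y)-u^Ty$. Apply (14) along the parabola $y^*+\alpha d+\alpha^2d^1$. This gives $\varphi'(y^*;d)\ge0$, and also
$$\varphi''(y^*;d,d^1)\ge\gamma/2\quad\text{whenever }\|d\|=1\text{ and }\varphi'(y^*;d)=0,$$
where $\varphi''$ is the parabolic derivative of [5]. Thus the inequalities underlying the sufficient condition in [5, Theorem 5.2] hold at $y^*$ with an inverse polynomial margin.

For $p=0$ and small $\sigma$, formulas (7a)–(7c) give $T=O\big((\Delta+\sigma D)K^2D^3m^6\sigma^{-3}\delta^{-15}\big)$. We have not optimized these exponents.

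**Corollary 5.1** *In Theorem 5.1, let $Y$ be a Euclidean ball and let $p+q$ be fixed, while $m$ and $n$ are arbitrary. The number of arithmetic operations outside the evaluations and random draws is polynomial in the quantities of part 1, in $\log(1/\varepsilon)$, and in the logarithm of a bound on the input and evaluated numbers.*

*Proof* There are at most $2^q$ subproblems per call, and each is formed by linear algebra. Split $Q_I$ according to which of the $p+1$ terms attains the maximum in its objective. Each resulting problem has a quadratic objective and at most $p+q+2$ quadratic constraints, including $\|d\|^2\le\rho^2$.

Round the coefficients, relax the constraints by the rounding error, and apply Theorem 2.2 with tolerance $\varepsilon'$. Project the resulting point onto $Y$, and then onto the ball of radius $\rho$ around $\bar y$. By convexity, the result lies in $B(\bar y,\rho)$.

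If the rounding error is at most $\varepsilon'$, the projections move the point by $O(\sqrt{\varepsilon'})$. A polynomial value of $\log(1/\varepsilon')$ therefore meets the tolerances of Theorem 3.1. □

**Corollary 5.2** *Under the assumptions of Proposition 3.1, which do not include CRCQ, Theorem 5.1 holds with the solver of that proposition, evaluations of degree $11$, and $\kappa'$ in place of $\kappa$.*

*Proof* The proof of Theorem 5.1 uses the lower level only through the uniqueness and continuity of $x(\cdot)$ and the local solver. □

The first example shows that the noise in the problem cannot be omitted, even for smooth problems with dimension-free constants.

**Example 5.1** Let $n=1$, $p=q=0$, $f=x^2/2$ and $\omega=0$, and let $Y$ be the unit ball. For a unit vector $\vartheta$, put
$$F_\vartheta(x,y):=\|y\|^4\Big(1-32\big[(\vartheta^Ty/\|y\|-\tfrac12)^+\big]^4\Big),\qquad F_\vartheta(x,0):=0.$$
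Derivatives of order $j\le3$ are bounded by an absolute constant times $\|y\|^{4-j}$. Hence $\mathcal H1$–$\mathcal H5$ hold with an absolute constant $\kappa$.

The only local minimizer is $y=\vartheta$, as the following cases show.

- If $y\ne0$ and $\vartheta^Ty\le\|y\|/2$, moving toward the origin decreases the objective.
- If $\|y\|/2<\vartheta^Ty<\|y\|$, rotating toward $\vartheta$ decreases it.
- At $y=t\vartheta$ with $0\le t\le1$, the objective equals $-t^4$.

Choose $\vartheta$ uniformly on the sphere. For fixed $y\ne0$, the standard bound on spherical caps gives $\mathbb P(\vartheta^Ty\ge\|y\|/2)\le\exp(-m/8)$. Outside this cone and at the origin, the derivatives of $F_\vartheta$ up to order three equal those of $\|y\|^4$.

Fix the random choices of an algorithm making $N$ evaluations, and run it on $\|y\|^4$. Except with probability at most $(N+1)\exp(-m/8)$, its nonzero queries and output all avoid the cone. Its run on $F_\vartheta$ is then identical, and its output is farther than $1/2$ from $\vartheta$. Thus success with probability $1/2$ for every $\vartheta$ requires $N+1\ge\frac12\exp(m/8)$. □

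The second example shows that Corollary 5.1 cannot hold for unrestricted $q$ unless NP $\subseteq$ BPP.

**Example 5.2** Let $(\{1,\dots,m\},E)$ be a graph and let $1\le\ell\le|E|$ be an integer. The follower minimizes $\frac12\|x\|^2$ subject to
$$x_0\ge\pm y_i\quad(1\le i\le m),\qquad x_{ij}\ge\pm(y_i-y_j)\quad(ij\in E).$$
The problem separates into scalar problems, so $\mathcal H1$–$\mathcal H5$ hold with $\kappa$ polynomial in $m$. Take $p=0$, let $Y$ be the unit ball, and put $F=(2\ell-1)x_0-\sum_{ij\in E}x_{ij}$. Then
$$\tilde F(y)=(2\ell-1)\|y\|_\infty-\sum_{ij\in E}|y_i-y_j|.$$

Let $u$ be uniform on $[-\frac1{4m},\frac1{4m}]^m$. It is $\sigma$-diffuse with $\sigma=1/(2m^{3/2})$, and $|u^Ty|\le\|y\|_\infty/4$. The function $\varphi(y)=\tilde F(y)-u^Ty$ is linear on each ray from the origin. By convexity, the maximum of $\sum_{ij\in E}|y_i-y_j|$ on $[-1,1]^m$ is twice the size of a maximum cut.

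If every cut has fewer than $\ell$ edges, then $\varphi(y)\ge\frac34\|y\|_\infty$, and the origin is the only local minimizer. Otherwise $\varphi$ is negative on some ray, and every strict local minimizer has $\|y\|=1$. A point within distance $1/3$ of a strict local minimizer therefore decides the NP-complete maximum cut problem. Finding such a point in polynomial time with probability at least $2/3$ would imply NP $\subseteq$ BPP. □

## 6 Conclusion

For convex lower-level problems satisfying $\mathcal H1$–$\mathcal H5$ on a compact decision set, a small random perturbation of the upper level makes points of quadratic growth computable with polynomially many evaluations. The result needs a starting point that is feasible with high probability. It does not need unique multipliers, strict complementarity, or a constraint qualification for the coupling constraints.

The polynomial has a high degree, and the subproblems are shown to be tractable only for a fixed number of constraints on a ball. The optimal dependence on $\sigma$ and $m$ is not determined here. Example 5.2 relies on an unperturbed lower level, so it also leaves open whether perturbing both levels permits polynomial running time with arbitrarily many constraints.

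## References

[1] Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)

[2] Dempe, S.: A necessary and a sufficient optimality condition for bilevel programming problems. Optimization **25**, 341–354 (1992)

[3] Ralph, D., Dempe, S.: Directional derivatives of the solution of a parametric nonlinear program. Mathematical Programming **70**, 159–172 (1995)

[4] Liu, X., Xu, M., Zhang, L.: Second-order optimality conditions for nonsmooth constrained optimization with applications to bilevel programming. Applied Mathematics & Optimization **94**, 45 (2026)

[5] Khatana, B., Panda, G.: Second-order optimality conditions for bilevel optimization problems using parabolic directional derivatives. Preprint (2026)

[6] Mehlitz, P., Zemkoho, A.B.: Sufficient optimality conditions in bilevel programming. Mathematics of Operations Research **46**, 1573–1598 (2021)

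[7] Kornowski, G., Padmanabhan, S., Wang, K., Zhang, Z., Sra, S.: First-order methods for linearly constrained bilevel optimization. arXiv:2406.12771 (2024)

[8] Guan, J., So, A.M.-C.: On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs. arXiv:2607.24122 (2026)

[9] Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Mathematical Programming **108**, 177–205 (2006)

[10] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming **184**, 71–120 (2020)

[11] Ge, R., Huang, F., Jin, C., Yuan, Y.: Escaping from saddle points: online stochastic gradient for tensor decomposition. In: Conference on Learning Theory (2015)

[12] Vicente, L., Savard, G., Júdice, J.: Descent approaches for quadratic bilevel programming. Journal of Optimization Theory and Applications **81**, 379–399 (1994)

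[13] Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Mathematical Programming **195**, 783–792 (2022)

[14] Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Mathematics of Operations Research **4**, 425–430 (1979)

[15] Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM Journal on Optimization **26**, 513–534 (2016)

[16] Davis, D., Drusvyatskiy, D.: Proximal methods avoid active strict saddles of weakly convex functions. Foundations of Computational Mathematics **22**, 561–606 (2022)

[17] Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)

[18] Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM **51**, 385–463 (2004)

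[19] Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bulletin of the American Mathematical Society **27**, 1–67 (1992)

[20] Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing **35**, 855–881 (2006)

[21] Devroye, L., Lugosi, G., Neu, G.: Prediction by random-walk perturbation. In: Conference on Learning Theory (2013)

[22] Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis **23**, 532–569 (2013)

[23] Clarke, F.H.: A new approach to Lagrange multipliers. Mathematics of Operations Research **1**, 165–174 (1976)

[24] Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM Journal on Optimization **26**, 488–498 (2016)
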